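\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\G}{\mathcal G}
\newcommand{\nb}{\bar\nu}

\title{\bf Certifying the Dependence Between Overlapping Studies from Jointly Gaussian Summary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two studies may agree because they share signals or because they share subjects, and a replicability analysis has to tell these apart. We determine how accurately the correlation due to shared subjects can be certified from summary statistics. A fixed number of studies report jointly Gaussian, unit-variance $z$-scores on $m$ features, with the same between-study correlation at every feature. The effects are arbitrary. Nothing is known about the dependence between features except an upper bound $\nb$ on their root mean square correlation, and the vacuous bound $\nb=1$ is allowed. We construct a confidence interval with finite-sample coverage over this entire model. If the actual root mean square correlation is $\nu$ and the fraction $\epsilon$ of non-null features is bounded away from one, its expected length is at most a constant times
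\[
\nu+\frac{\epsilon}{\log(e+\epsilon/\nb)}.
\]
We prove that this order is optimal when $\nb^2\ge 2/m$. Informative inference is thus possible with no knowledge of the signals or of linkage disequilibrium. However, no valid interval shrinks to a point at every prior with a fixed fraction of signals, unless $\nb\to0$. As an application, we obtain partial conjunction tests that control the FWER and FDR over the whole model and improve on the Bonferroni threshold when signals are sparse and features weakly correlated. The constants in the procedure are explicit but very conservative.
\end{abstract}

\section{Introduction}

A finding is considered replicated when it is present in several studies. The partial conjunction (PC) framework of Benjamini and Heller (2008) turns this requirement into a testing problem, and filtering procedures such as AdaFilter (Wang et al.\ 2022) solve that problem with high power when the studies are independent. Dey et al.\ (2025) observed that genome-wide association studies (GWAS) often draw on the same biobanks, and showed that the resulting correlation can destroy the error control of these procedures. Their remedy, $e$-Filter, has a tuning parameter whose safe range depends on how strongly the studies are correlated.

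This leaves a prior question open: can the strength of the dependence be established from the data? Individual records are usually private, so the shared subjects cannot be counted. The correlation has to be inferred from the $z$-scores themselves, and there are two obstacles. Replicated signals also correlate the $z$-scores of two studies, and their number and size are unknown. Moreover, the features are dependent through linkage disequilibrium (LD), so the $z$-scores amount to a single draw from a high-dimensional law and offer no obvious standard error.

In this paper we answer the question, up to constant factors, for jointly Gaussian $z$-scores with unit variances and a between-study correlation that is common to all features. Let $\epsilon$ be the fraction of non-null features and $\nu$ the root mean square correlation between features. Let $\nb\ge\nu$ be the bound on $\nu$ that the analyst is prepared to assume. We call an interval honest if it has the nominal coverage for all effects and all LD patterns compatible with $\nb$. For $\epsilon$ bounded away from one and $\nb^2\ge2/m$, the smallest worst-case expected length of an honest interval is of order
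\begin{equation}\label{eq:rate}
\nu+\frac{\epsilon}{\log(e+\epsilon/\nb)}.
\end{equation}
One interval attains this order for all $(\epsilon,\nu)$ simultaneously (Theorems \ref{thm:cover}--\ref{thm:lower}). The formula has three consequences.
\begin{enumerate}
\item With $\nb=1$ nothing is assumed about either effects or LD, and the optimal length is of order $\nu+\epsilon$. When the features happen to be independent and null, the interval has the parametric length $m^{-1/2}$.
\item Not knowing $\epsilon$ costs nothing. The lower bound holds even for intervals that are told $\epsilon$.
\item The logarithm contains the assumed bound $\nb$ and not the true value $\nu$. For fixed $\epsilon,\nb>0$, no honest interval is consistent, even on independent data. The reason is that a small block of dependent features can make overlapping studies imitate independent ones exactly (Proposition \ref{prop:mimic}).
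\end{enumerate}
Section \ref{sec:pc} uses the interval to calibrate PC tests. These tests control the familywise error rate (FWER) and the false discovery rate (FDR) in finite samples under unknown overlap and unknown LD.

\section{Inference on the dependence between studies}

\subsection{Problem setup}

There are $n\ge2$ studies and $m\ge3$ features, with $n$ fixed. Let $X_{ij}$ be the $z$-score of feature $j$ in study $i$, and write $X_j=(X_{1j},\ldots,X_{nj})^T$.

\begin{assumption}\label{as:1}
The $nm$ variables $X_{ij}$ are jointly Gaussian, and $X_j\sim N_n(\mu_j,\Sigma)$ for every $j$, where $\Sigma$ is a correlation matrix.
\end{assumption}

The means $\mu_j$ and all covariances between different features are unrestricted, and singular laws are allowed. A special case is the matrix normal model $\mathrm{cov}(X_j,X_l)=R_{jl}\Sigma$, which Dey et al.\ (2025) use in their simulations. Our targets are the entries $\Sigma_{ik}$. For a law $P$ satisfying Assumption \ref{as:1}, define
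\begin{gather*}
\nu_i^2=\frac1{m^2}\sum_{j,l}\mathrm{corr}(X_{ij},X_{il})^2,\qquad \nu(P)=\max_i\nu_i,\\
\epsilon(P)=\frac{\#\{j:\mu_j\neq0\}}m,\qquad \theta(P)=\max_i\frac1m\sum_j\min(\mu_{ij}^2,1).
\end{gather*}
We always have $m^{-1/2}\le\nu(P)\le1$, and in GWAS terms $m\nu_i^2$ is the mean LD score. The quantity $\theta(P)\le\epsilon(P)$ is small both for sparse signals and for dense weak ones. Let $\G(\epsilon,\nu)$ be the set of laws with $\epsilon(P)\le\epsilon$ and $\nu(P)\le\nu$. Thus $\G(1,1)$ is the whole model. An interval $I$ for $\Sigma_{ik}$ is \emph{honest} over $\G(1,\nb)$ if
\[
\pr(\Sigma_{ik}\in I)\ge1-\alpha\quad\text{for every }P\in\G(1,\nb).
\]
We judge it by its length $|I|$ on the smaller classes $\G(\epsilon,\nu)$.

\subsection{Conventional estimators}

When the numbers of shared subjects are known, $\Sigma$ can be computed from them (Lin and Sullivan 2009). Otherwise there are two common approaches. One takes a sample correlation of the $z$-scores, possibly after dichotomizing them or removing the large ones (Province and Borecki 2013; Zhu et al.\ 2015). Its accuracy depends on the signals being few or weak. The other takes the intercept of cross-trait LD score regression (Bulik-Sullivan et al.\ 2015), which requires an LD reference panel and a random-effects model. Neither comes with a finite-sample coverage guarantee under Assumption \ref{as:1}.

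\subsection{Empirical nulls and adaptive intervals}

Estimating $\Sigma$ is a form of empirical null estimation. For independent features, Jin and Cai (2007) and Cai and Jin (2010) estimate the null variance from the empirical characteristic function. Comminges et al.\ (2021) and Kotekal and Gao (2025) obtain the minimax rate for that variance, which has the form \eqref{eq:rate} with $\nu=\nb=m^{-1/2}$. These are results on point estimation.

Confidence intervals typically cannot adapt in the way that estimators do (Low 1997). The closest result to ours is that of Wang, Chai and Gao (2026), who treat the null \emph{location} in the Gaussian two-groups model. They show that an unknown $\epsilon$ forces intervals to be of larger order than the estimation error. For the correlation $\Sigma_{ik}$ we find no such penalty, and we also allow the dependence between features to be unknown.

\section{The self-calibrated interval}

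\subsection{Motivation}

We use the known unit variances in two ways.

The first turns one-sided inference into two-sided inference. Signals can only spread the $z$-scores out. A noise variance can therefore be bounded honestly from above but not from below, as in the problems of Donoho (1988). However, the variables
\[
W_j^{\pm}=(X_{ij}\pm X_{kj})/\sqrt2
\]
have noise variances $1\pm\Sigma_{ik}$. Upper bounds on these two variances bound $\Sigma_{ik}$ on both sides.

The second supplies the missing standard error. It is known that $\nu_i$ governs the fluctuations in the width of a histogram of $z$-scores (Efron 2007; Azriel and Schwartzman 2015). The statistic $m^{-1}\sum_jX_{ij}^2-1$ fluctuates on the scale $\nu_i$ and is shifted by the signals. If it is observed to be tiny, then either both effects are tiny or an unlikely coincidence has occurred. Its absolute value, suitably inflated, should therefore bound both the noise and the bias of an estimate of $\Sigma_{ik}$. The same logic underlies the confidence interval based on one normal observation (Abbott and Rosenblatt 1963). To limit the influence of large effects, we replace $x^2$ by a bounded function.

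\subsection{Formal definitions}

Fix $\alpha\in(0,1)$. Put $\beta=\alpha/(2n^2)$, $\lambda=\beta^{5/2}/3000$ and
\[
\psi(x)=\frac2\lambda\big(1-e^{-\lambda x^2/2}\big).
\]
For $W\sim N(\mu,s)$, a Gaussian integral gives $E\psi(W)=g(s)+b_s(\mu)$, where
\[
g(s)=\frac2\lambda\Big(1-\frac1{\sqrt{1+\lambda s}}\Big),\qquad
b_s(\mu)=\frac{2}{\lambda\sqrt{1+\lambda s}}\Big[1-\exp\Big\{-\frac{\lambda\mu^2}{2(1+\lambda s)}\Big\}\Big].
\]
The \emph{certificate} of study $i$ is
\[
U_i=\frac{300}{\beta^2}\,\Big|\frac1m\sum_j\psi(X_{ij})-g(1)\Big|.
\]

\begin{definition}
For $i<k$, the self-calibrated interval is $I_{ik}=I_{ik}^{(1)}\cap I_{ik}^{(2)}$. Here $I^{(1)}_{ik}$ is the set of $\rho\in[-1,1]$ such that
\[
\Big|\frac1m\sum_j\psi(W_j^+)-g(1+\rho)\Big|\le\frac{2}{\sqrt\beta}\,(U_i+U_k),
\]
and $I^{(2)}_{ik}$ is the set of $\rho\in[-1,1]$ such that, for both signs and all integers $t\ge1$,
\[
\frac1m\sum_j\cos(tW_j^{\pm})\le e^{-(1\pm\rho)t^2/2}+c_t,\qquad c_t=\frac{2t^3(t+1)\nb}{\beta}.
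\]
\end{definition}

Both sets are intervals, possibly empty, and only the finitely many $t$ with $c_t<1$ impose a constraint. The first interval does not use $\nb$. The second equals $[-1,1]$ when $\nb=1$.

\section{Theory}\label{sec:theory}

\subsection{An upper confidence bound on LD and signal}

Let $B_i=m^{-1}\sum_jb_1(\mu_{ij})$. This measures the signal in study $i$, since
\begin{equation}\label{eq:b}
\tfrac12\min(\mu^2,1)\le b_1(\mu)\le(2/\lambda)\min(\mu^2,1).
\end{equation}

\begin{proposition}\label{prop:cert}
Under Assumption \ref{as:1},
\[
\pr(U_i\ge\nu_i+B_i)\ge1-\beta\qquad\text{and}\qquad E(U_i)\le425\,\beta^{-2}(\nu_i+B_i).
\]
\end{proposition}

So one vector of $z$-scores, with unknown mean and unknown correlation matrix, yields an upper confidence bound of the correct order for $\nu_i+B_i$. The proof shows that the average inside $U_i$ is close to a quadratic polynomial in Gaussian variables. It then establishes an explicit case of the anti-concentration inequality of Carbery and Wright (2001).

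\subsection{Coverage and length for finite $m$}

\begin{theorem}\label{thm:cover}
For every $m$ and every $P\in\G(1,\nb)$, the following holds with probability at least $1-\alpha$: $\Sigma_{ik}\in I_{ik}$ for all $i<k$, and $U_i\ge\nu_i+B_i$ for all $i$.
\end{theorem}

\begin{theorem}\label{thm:length}
Fix $\epsilon_0<1$. There is a constant $C$, depending only on $(n,\alpha,\epsilon_0)$, such that:
\begin{enumerate}
\item[(a)] $E|I_{ik}|\le C\{\nu(P)+\theta(P)\}$ for every $P$ satisfying Assumption \ref{as:1};
\item[(b)] if $\epsilon\le\epsilon_0$ and $\nu\le\nb$, then for every $P\in\G(\epsilon,\nu)$,
\[
E|I_{ik}|\le C\Big\{\nu+\frac{\epsilon}{\log(e+\epsilon/\nb)}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (a) covers polygenic settings in which every feature has a small effect. Part (b) allows effects of any size. It shows that the interval shrinks when $\nb\to0$, even if most features are non-null.

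\subsection{A matching lower bound}

The logarithm in \eqref{eq:rate} comes from the high frequencies of the empirical characteristic function. One might hope to check weak dependence on the data and then use those frequencies. The next result shows that this is impossible. Let $\Sigma_\delta$ be the identity matrix with its $(1,2)$ and $(2,1)$ entries replaced by $\delta$.

\begin{proposition}\label{prop:mimic}
For each $z_0>0$ there is $c>0$, depending only on $(n,z_0)$, with the following property. Let $\epsilon,\pi\in(0,1]$ and $\delta=c\epsilon/\log(e+\epsilon/\pi)$. There is a random pair $(u,\mu)\in[0,1]\times\mathbb R^n$ with $\pr(u\ne0)\le\pi$ and $\pr(\mu\neq0)\le\epsilon$ such that, for every $z\in\mathbb R^n$ with $|z|\le z_0$,
\[
\mu+uz+\sqrt{1-u^2}\,\xi\ \sim\ G_z*N_n(0,\Sigma_0).
\]
Here $\xi\sim N_n(0,\Sigma_\delta)$ is independent of $(u,\mu)$, and $G_z$ is a probability law with $G_z(\{0\})\ge1-\epsilon$.
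\end{proposition}

To interpret this, take independent copies $(u_j,\mu_j,\xi_j)$ and an independent common factor $Z\sim N_n(0,\Sigma_\delta)$, and set
\begin{equation}\label{eq:factor}
X_j=\mu_j+u_jZ+\sqrt{1-u_j^2}\,\xi_j .
\end{equation}
Given all $(u_j,\mu_j)$, this is a matrix normal model with one-factor LD and between-study correlation $\delta$. Given $Z=z$ with $|z|\le z_0$, the same data have exactly the law of independent studies and independent features, with effects drawn from $G_z$. No diagnostic can detect the difference at any $m$. The construction uses superoscillation (Berry 1994): a combination of waves that move with $z$ can be almost stationary over a bounded range of $z$.

\begin{theorem}\label{thm:lower}
Let $\alpha<1/2$. There is $c>0$, depending only on $(n,\alpha)$, such that the following hold.
\begin{enumerate}
\item[(a)] Let $\epsilon\in[0,1]$, $m^{-1/2}\le\nu\le\nb\le1$ and $\nb^2\ge2/m$. Suppose an interval $I$ covers $\Sigma_{12}$ with probability at least $1-\alpha$ at every matrix normal law in $\G(\epsilon,\nb)$. Then for some $P\in\G(\epsilon,\nu)$ with independent studies,
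\[
\pr\Big[|I|\ge c\Big\{\nu+\frac{\epsilon}{\log(e+\epsilon/\nb)}\Big\}\Big]\ge\frac12-\alpha .
\]
\item[(b)] Fix $\epsilon,\nb\in(0,1]$, and let $I_m$ be honest for $\Sigma_{12}$ over $\G(1,\nb)$ for all large $m$. Then there is a single prior $G$ with $G(\{0\})\ge1-\epsilon$ such that, when the $X_j$ are i.i.d.\ from $G*N_n(0,\Sigma_0)$,
\[
\limsup_{m\to\infty}\ \pr\{|I_m|\ge c\epsilon/\log(e+\epsilon/\nb)\}\ge\frac12-\alpha .
\]
\end{enumerate}
\end{theorem}

Theorems \ref{thm:cover}, \ref{thm:length}(b) and \ref{thm:lower}(a) together establish \eqref{eq:rate}.

\section{Replicability analysis with a certified overlap}\label{sec:pc}

For $2\le r\le n$, the PC null $H_{0j}^{r/n}$ states that $\mu_j$ has fewer than $r$ nonzero entries. Let $T(x)$ be the $r$th largest of $|x_1|,\ldots,|x_n|$, and put $T_j=T(X_j)$. The Bonferroni PC $p$-value is $P_j^B=2(n-r+1)\Phi(-T_j)$. For a feature that is null in every study, the exact tail probability is
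\[
p_\Sigma(t)=\pr\{T(\xi)\ge t\},\qquad \xi\sim N_n(0,\Sigma),
\]
which is usually far smaller. Using it requires knowledge of $\Sigma$ and a bound on the fraction of features to which it does not apply. Theorem \ref{thm:cover} provides both, and we maximize over its confidence set as in Berger and Boos (1994).

Take $\nb=1$ and $h=(\log m)^{-2}$. Let $\mathcal C$ be the set of correlation matrices whose entries lie in the intervals $I_{ik}$. Define
\[
\widehat P_j=\sup_{\Sigma'\in\mathcal C}p_{\Sigma'}(T_j-h)+\widehat\pi P_j^B,\qquad \widehat\pi=\frac2{h^2}\sum_iU_i,
\]
where a supremum over the empty set is one.

\begin{theorem}\label{thm:pc}
Suppose that Assumption \ref{as:1} holds, and let $\alpha'\in(0,1)$.
\begin{enumerate}
\item[(a)] Rejecting $H_{0j}^{r/n}$ when $\widehat P_j\le\alpha'/m$ controls the FWER at level $\alpha+\alpha'$. The level-$\alpha'$ procedure of Benjamini and Yekutieli (2001), applied to the $\widehat P_j$, controls the FDR at level $\alpha+\alpha'$.
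\item[(b)] Let $m\to\infty$ with $\Sigma$ fixed and positive definite, and $\nu(P)+\theta(P)=O(m^{-\gamma})$ for some $\gamma>0$. Uniformly over features with $1\le T_j\le2\sqrt{\log m}$,
\[
\widehat P_j\le\{1+o_P(1)\}\,p_\Sigma(T_j)+O_P(m^{-\gamma}\log^4m)\,P_j^B .
\]
In particular, let $r=2$, $\rho_*=\max_{i<k}|\Sigma_{ik}|$ and $\kappa>\max\{1+\rho_*,\,2(1-\gamma)\}$. With probability tending to one, the FWER procedure rejects every feature with $T_j^2\ge\kappa\log m$.
\end{enumerate}
\end{theorem}

The Bonferroni method requires $\kappa=2$, so the threshold in part (b) is strictly lower. With short-range LD and $O(\sqrt m)$ signals we have $\gamma=1/2$, and the constant becomes $1+\rho_*$. This is the constant that one obtains by solving $mp_\Sigma(t)=\alpha'$ with $\Sigma$ known.

The guarantees of Dey et al.\ (2025) assume independent features. They also require the filtering statistic to satisfy $\pr(F_j\le x)\ge x^{d_2}$ with $d_2<1$. For the Bonferroni filter this excludes features that are null in every study, where a union bound gives $\pr(F_j\le x)\le nx$. Part (a) needs neither condition, though it does need joint normality and a common $\Sigma$.

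\section{Discussion}

Our results have three limitations.

\emph{First}, they concern rates. The constants were chosen to keep the proofs short and are far too conservative for current GWAS sizes. We report no numerical study.

\emph{Second}, we require unit variances and a common $\Sigma$. The latter can fail in multi-ancestry studies, where the effective overlap varies with allele frequency.

\emph{Third}, joint normality cannot be replaced by normality of each $X_j$. Take $n=2$, $\delta\in(0,1)$ and $p=\{(1-\delta)/(1+\delta)\}^{1/2}$. Comparing densities shows that $N(0,\Sigma_\delta)$ is a mixture that gives weight $p$ to $N(0,(1-\delta)\Sigma_0)$. Let one coin toss select the mixture component from which all $m$ noise vectors are drawn, and draw the $\mu_j$ independently from $N(0,\delta\Sigma_0)$. Given the means, each $X_j$ is $N(\mu_j,\Sigma_\delta)$. Yet with probability $p$ the data are independent standard normal variables. On such data, an interval that is honest over this larger model contains $\delta$ with probability at least $1-\alpha/p$, for every $m$.

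Two questions seem worth pursuing. One is the best constant in Proposition \ref{prop:cert}, on which practical use depends. The other is whether the construction in Proposition \ref{prop:mimic} also limits honest inference on other deconvolution targets, such as the proportion of replicated signals.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbott, J. H. and Rosenblatt, J. I. (1963). Two stage estimation with one observation on the first stage. \emph{Ann. Inst. Statist. Math.} 14, 229--235.

Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.

Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. \emph{Biometrics} 64, 1215--1222.

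Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

Berry, M. V. (1994). Faster than Fourier. In \emph{Quantum Coherence and Reality}, 55--65. World Scientific.

Bulik-Sullivan, B. et al. (2015). An atlas of genetic correlations across human diseases and traits. \emph{Nat. Genet.} 47, 1236--1241.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.

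Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49, 1347--1377.

Dey, M., Banerjee, T., Bhuyan, P. and Majumdar, A. (2025). Multiple testing of partial conjunction hypotheses for assessing replicability across dependent studies. arXiv:2511.04130.

Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{J. Amer. Statist. Assoc.} 102, 495--506.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Trans. Inform. Theory} 71.

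Lin, D.-Y. and Sullivan, P. F. (2009). Meta-analysis of genome-wide association studies with overlapping subjects. \emph{Am. J. Hum. Genet.} 85, 862--872.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

Province, M. A. and Borecki, I. B. (2013). A correlated meta-analysis strategy for data mining ``OMIC'' scans. \emph{Pac. Symp. Biocomput.}, 236--246.

Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. \emph{Ann. Statist.} 50, 1890--1909.

Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

Zhu, X. et al. (2015). Meta-analysis of correlated traits via summary statistics from GWASs with an application in hypertension. \emph{Am. J. Hum. Genet.} 96, 21--36.
\endgroup

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
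Section \ref{app:A} proves the results of Section \ref{sec:theory}, and Section \ref{app:B} proves Theorem \ref{thm:pc}. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The constant $C$ may change from line to line. It depends only on $(n,\alpha,\epsilon_0)$ unless stated otherwise.

\appendix
\section{Proofs of the statements in Section \ref{sec:theory}}\label{app:A}

\subsection{Preliminaries}

\begin{lemma}\label{lem:dec}
Let $W_j=\mu_j+v_j^TZ$ for $j\le m$, where $\mu_j\in\mathbb R$ and $Z$ is a standard Gaussian vector. Put $M=m^{-1}\sum_jv_jv_j^T$. Let $f$ be smooth with bounded derivatives, let $F=m^{-1}\sum_jf(W_j)$, and let $c\in\mathbb R$. Then
\[
F=EF+a^TZ+\frac c2\,(Z^TMZ-\mathrm{tr}\,M)+\Delta,
\]
where $\Delta$ is orthogonal to all affine functions of $Z$. For any numbers $e_j\ge\|f''(W_j)-c\|_2$,
\[
|a|^2\le\|M\|_F\cdot\frac1m\sum_j\{Ef'(W_j)\}^2,\qquad
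\|\Delta\|_2^2\le\frac12\Big\|\frac1m\sum_je_jv_jv_j^T\Big\|_F^2 .
\]
\end{lemma}

\begin{proof}
Take $a=E\nabla F=m^{-1}\sum_jEf'(W_j)v_j$. For a unit vector $w$, the Cauchy--Schwarz inequality gives $(a^Tw)^2\le(w^TMw)\,m^{-1}\sum_j\{Ef'(W_j)\}^2$. This proves the first bound.

We have $E\Delta=0$ and $E(Z\Delta)=E\nabla\Delta=0$. The Hermite components $\Delta_d$ of $\Delta$ therefore vanish for $d\le1$, and
\[
E\|\nabla^2\Delta\|_F^2=\sum_dd(d-1)\|\Delta_d\|_2^2\ge2\|\Delta\|_2^2 .
\]
Also $\nabla^2\Delta=m^{-1}\sum_j\{f''(W_j)-c\}v_jv_j^T$. Hence $E\|\nabla^2\Delta\|_F^2\le m^{-2}\sum_{j,l}e_je_l(v_j^Tv_l)^2$, which gives the second bound.
\end{proof}

Put $y=\lambda x^2/2$. Then $\psi'(x)=2xe^{-y}$ and $\psi''(x)=2(1-2y)e^{-y}$. Since $ye^{-y}\le1-e^{-y}$,
\begin{equation}\label{eq:psi}
\psi'^2\le4\psi,\qquad|\psi''|\le2,\qquad0\le2-\psi''\le3\lambda\psi .
\end{equation}
The function $b_s$ equals $(1+\lambda s)^{-3/2}$ times the function $\psi$ with parameter $\lambda/(1+\lambda s)$. Together with the concavity of $1-e^{-y}$, this gives
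\begin{equation}\label{eq:bs}
b_s'^2\le4b_s,\qquad(1+\lambda s)^{-3/2}\psi\le b_s\le\psi ,
\end{equation}
and \eqref{eq:b} follows.

Now suppose that $|v_j|^2=s$ for all $j$, and put $B=m^{-1}\sum_jb_s(\mu_j)$. Apply Lemma \ref{lem:dec} with $f=\psi$, $c=0$ and $e_j=2$. Since $E\psi'(W_j)=b_s'(\mu_j)$, we obtain $|a|^2\le4\|M\|_FB$ and
\begin{equation}\label{eq:L2}
\Big\|\frac1m\sum_j\psi(W_j)-g(s)\Big\|_2^2\le B^2+4\|M\|_FB+2\|M\|_F^2\le2(\|M\|_F+B)^2 .
\end{equation}

Under Assumption \ref{as:1} we can write $X_{ij}=\mu_{ij}+v_{ij}^TZ$ with unit vectors $v_{ij}$. The matrix $M_i$ of study $i$ has trace one and $\|M_i\|_F=\nu_i$. The matrices $M_\pm$ of $W^\pm$ are positive semidefinite and sum to $M_i+M_k$. Therefore
\begin{equation}\label{eq:Mpm}
\|M_\pm\|_F\le\nu_i+\nu_k .
\end{equation}

\subsection{Proof of Proposition \ref{prop:cert}}

We drop the index $i$ and put $\sigma=\nu+B$. The bound on $E(U)$ follows from \eqref{eq:L2}, because $300\sqrt2<425$.

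\emph{Step 1: reduction to a quadratic.} The Gaussian Poincar\'e inequality and \eqref{eq:psi} give $\mathrm{var}\,\psi(X_j)\le4E\psi(X_j)$. Hence
\[
\|\psi(X_j)\|_2\le E\psi(X_j)+2\le3+b_1(\mu_j).
\]
By \eqref{eq:psi}, Lemma \ref{lem:dec} applies with $c=2$ and $e_j=3\lambda\{3+b_1(\mu_j)\}$. It gives
\[
\frac1m\sum_j\psi(X_j)-g(1)=Q+\Delta,\qquad Q=B+a^TZ+Z^TMZ-1,
\]
where $|a|^2\le4\nu B$ and $\|\Delta\|_2^2\le(9\lambda\nu+3\lambda B)^2/2\le41\lambda^2\sigma^2$.

\emph{Step 2: anti-concentration on the scale $\nu$.} We use the smoothing argument of Esseen (1968). Let $Q'$ be the sum of $\sum_l\lambda_l'Z_l^2$ and an affine function of $Z$, and put $\nu'^2=\sum_l\lambda_l'^2>0$. Then
\[
|Ee^{itQ'}|\le\prod_l(1+4t^2\lambda_l'^2)^{-1/4}\le(2|t|\nu')^{-1/2}.
\]
For $y>0$ and $T=2/y$, the function
\[
\Big\{\frac{\sin(q/y)}{q/y}\Big\}^2=\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)e^{itq}\,dt
\]
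is at least $\sin^21$ on $|q|\le y$. Its expectation at $q=Q'$ is at most $(4/3)(y/\nu')^{1/2}$. Hence
\begin{equation}\label{eq:esseen}
\pr(|Q'|\le y)\le2(y/\nu')^{1/2}.
\end{equation}

\emph{Step 3: anti-concentration on the scale $\sigma$.} Diagonalize $M$, whose eigenvalues $\lambda_l$ lie in $[0,\nu]$, and put $\tau=1/(4\nu)$. Using $x-\frac12\log(1+2x)\le x^2$ for $x\ge0$, we get
\[
Ee^{-\tau Q}\le\exp\big(-\tau B+\tau^2\nu^2+\tau^2|a|^2/2\big)\le\exp\Big(\frac1{16}-\frac B{8\nu}\Big).
\]
Under the law tilted by $e^{-\tau Q}$, the $Z_l$ are independent Gaussian variables with variances $(1+2\tau\lambda_l)^{-1}\ge2/3$. So \eqref{eq:esseen} applies to $Q$ under the tilted law, with $\nu'\ge2\nu/3$. Put $\kappa=\sigma/\nu$. For $0<x\le1/4$, undoing the tilt gives
\[
\pr(|Q|\le x\sigma)\le e^{\tau x\sigma}\,Ee^{-\tau Q}\,\sqrt{6x\kappa}\le e^{(3-\kappa)/16}\sqrt{6x\kappa}\le6\sqrt x .
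\]
The last inequality holds because the maximum over $\kappa$ is attained at $\kappa=8$.

Finally, take $x=\beta^2/300$, so that $\lambda/x=\sqrt\beta/10$. Then
\[
\pr(U<\sigma)\le\pr(|Q|\le2x\sigma)+\pr(|\Delta|>x\sigma)\le6\sqrt{2x}+41\lambda^2/x^2\le0.49\beta+0.41\beta .\qquad\square
\]

\subsection{Proof of Theorem \ref{thm:cover}}

Write $\sigma_i=\nu_i+B_i$, fix $i<k$, and let $\mu_j^\pm=EW_j^\pm$. The function $\psi$ is an increasing concave function of $x^2$ that vanishes at zero. Therefore $\psi(\mu_j^+)\le\psi(\mu_{ij})+\psi(\mu_{kj})$. By \eqref{eq:bs}, \eqref{eq:L2} and \eqref{eq:Mpm},
\begin{equation}\label{eq:err}
\Big\|\frac1m\sum_j\psi(W_j^+)-g(1+\Sigma_{ik})\Big\|_2\le\sqrt2\,(1+\lambda)^{3/2}(\sigma_i+\sigma_k)\le2(\sigma_i+\sigma_k).
\end{equation}
This difference exceeds $2\beta^{-1/2}(\sigma_i+\sigma_k)$ in absolute value with probability at most $\beta$. Outside that event, $\Sigma_{ik}\in I_{ik}^{(1)}$ whenever $U_i\ge\sigma_i$ and $U_k\ge\sigma_k$.

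Next fix a sign and an integer $t\ge1$. Put $s=1\pm\Sigma_{ik}$, $y=2t^2\nb$ and
\[
F_t=\frac1m\sum_j\cos(tW_j^\pm),\qquad q_t=\frac1m\sum_j\{1-\cos(t\mu_j^\pm)\},\qquad q_t'=e^{-st^2/2}q_t .
\]
Then $EF_t=e^{-st^2/2}-q_t'$. Apply Lemma \ref{lem:dec} with $f(x)=\cos(tx)$, $c=0$ and $e_j=t^2$. By \eqref{eq:Mpm} and $\sin^2x\le2(1-\cos x)$,
\begin{equation}\label{eq:var}
\mathrm{var}(F_t)\le2yq_t'+y^2/2 .
\end{equation}
Since $c_t\ge y$ and $(q_t'+c_t)^2\ge\max(4q_t'c_t,c_t^2)$, Chebyshev's inequality gives
\[
\pr(F_t>e^{-st^2/2}+c_t)\le\frac{2yq_t'+y^2/2}{(q_t'+c_t)^2}\le\frac y{c_t}=\frac\beta{t(t+1)} .
\]
Summing over $t$ and both signs shows that $\pr(\Sigma_{ik}\notin I_{ik}^{(2)})\le2\beta$. With Proposition \ref{prop:cert}, the total failure probability is at most $n\beta+3\binom n2\beta\le\alpha$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:length}}

(a) We have $g'\ge1/2$ on $[0,2]$, so $|I_{ik}^{(1)}|\le8\beta^{-1/2}(U_i+U_k)$. Now apply Proposition \ref{prop:cert} and \eqref{eq:b}.

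(b) If $\epsilon\le\nb$, the claim follows from (a). Assume that $x=\epsilon/\nb>1$, and put
\[
L=\log(e+x),\qquad J=\lceil2/(1-\epsilon_0)\rceil,\qquad t_0=\max\{1,\lfloor\sqrt L/(4J)\rfloor\}.
\]
We treat the plus sign, in the notation of the previous proof. The weights $2\{1-l/(J+1)\}/J$, for $l=1,\ldots,J$, sum to one. By positivity of the Fej\'er kernel, the weighted average of $1-\cos(lw)$ is at most $1+1/J$ for every real $w$. So some nonrandom $t\in\{t_0,2t_0,\ldots,Jt_0\}$ has $q_t\le\epsilon(1+1/J)$. For this $t$,
\[
q_t\le2\epsilon,\qquad1-q_t\ge(1-\epsilon_0)/2,\qquad L/C\le t^2\le\max(J^2,L/16).
\]
Put $N=e^{t^2}(c_t+|F_t-EF_t|)$. By \eqref{eq:var},
\[
EN\le Ct^4e^{t^2}(\nb+\sqrt{\nb\epsilon})\le C\nb\,x^{5/8}\le C\epsilon/L .
\]
Every $\rho\in I_{ik}^{(2)}$ satisfies
\[
e^{-(\rho-\Sigma_{ik})t^2/2}\ge e^{st^2/2}(F_t-c_t)\ge1-q_t-N .
\]
If $N\le(1-\epsilon_0)/4$, taking logarithms gives $\rho-\Sigma_{ik}\le C(\epsilon+N)/t^2$. Otherwise $\rho-\Sigma_{ik}\le2\le CN$. The part of $I_{ik}^{(2)}$ to the right of $\Sigma_{ik}$ therefore has expected length at most $C\epsilon/L$. The minus sign bounds the part to the left in the same way. \hfill$\square$

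\subsection{Proof of Proposition \ref{prop:mimic}}

In this proof constants depend only on $(n,z_0)$, and $\widehat f(t)=\int e^{it\cdot x}f(x)\,dx$. Let $\tau^2=1024\log(e+\epsilon/\pi)$, so that $\tau\ge32$. We take $c\le1/1024$, so that $\delta\tau^2\le1$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth and even, equal to one on $|t|\le1$ and to zero on $|t|\ge2$. Let $w_0$ be the probability density proportional to $(1+|x|^2)^{-n}$. For smooth, compactly supported $\widehat f$, Fourier inversion gives
\begin{equation}\label{eq:inv}
|f(x)|\le Cw_0(x)\max_{|\iota|\le2n}\int|\partial^\iota\widehat f(t)|\,dt .
\end{equation}

\emph{Step 1: independent signals match the low frequencies.} Write $t_1t_2\chi(t)=\widehat\Lambda(t)$, where $\Lambda$ is a real, even Schwartz function with integral zero. Let $\Lambda_\pm$ be its positive and negative parts. Define compound Poisson laws $A_\pm$ by
\[
\widehat A_\pm(t)=\exp\Big\{\delta\tau^2\int(e^{it\cdot x/\tau}-1)\Lambda_\pm(x)\,dx\Big\}.
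\]
Then $A_\pm(\{0\})\ge1-C\delta\tau^2$, and the derivatives of $\widehat A_\pm$ up to order $2n$ are bounded by $C$. Also $\widehat A_+/\widehat A_-=\exp\{\delta t_1t_2\chi(t/\tau)\}$. Put
\[
d(t)=\widehat A_-(t)-\widehat A_+(t)e^{-\delta t_1t_2}=\widehat A_-(t)\big[1-e^{-\delta t_1t_2\{1-\chi(t/\tau)\}}\big].
\]
This function is real and even, and it vanishes on $|t|\le\tau$. It satisfies
\begin{equation}\label{eq:d}
|\partial^\iota d(t)|\le C\delta|t|^Ce^{\delta|t|^2/2}\qquad(|\iota|\le2n).
\end{equation}

For $l\ge1$, let $K=K_l=4^l$ and $\chi_l(t)=\chi(t/2^{l+4})-\chi(t/2^{l+3})$. The function $\chi_l$ is supported on $64K\le|t|^2\le1024K$, and $\sum_l\chi_ld=d$. Only levels with $K\ge\tau^2/1024$ contribute, and all sums below are over those levels.

\emph{Step 2: extrapolation in the factor loading.} At level $l$, take the nodes $u_{lk}=k/(2K)\in[1/2,1]$ for $k=K,\ldots,2K$. Let $\omega_{lk}=\prod_{k'\ne k}k'/(k'-k)$ be the Lagrange weights for evaluation at zero. Then
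\[
|\omega_{lk}|=\frac Kk\binom{2K}K\binom K{k-K},\qquad\sum_k|\omega_{lk}|\le8^K .
\]
Put $S_l(y)=1-\sum_k\omega_{lk}e^{iu_{lk}y}$. Its $p$th derivative is the interpolation error at $u=0$ of the function $u\mapsto(iu)^pe^{iuy}$. Apply the Lagrange remainder formula to the real and imaginary parts. For $p\le2n$ and $|y|\le32z_0\sqrt K$, this gives
\begin{equation}\label{eq:S}
|S_l^{(p)}(y)|\le CK^p\,\frac{(1+|y|)^{K+1}}{(K+1)!}\le\exp\big(-\tfrac12K\log K+CK\big).
\end{equation}

\emph{Step 3: dependent signals match the high frequencies.} Define real functions $H_{lk}$ and $\zeta_z$, each with integral zero, by
\begin{align*}
\widehat H_{lk}(t)&=\omega_{lk}\,\chi_l(t)\,d(t)\exp\{-u_{lk}^2|t|^2/2+(1-u_{lk}^2)\delta t_1t_2\},\\
\widehat\zeta_z(t)&=\sum_l\chi_l(t)\,d(t)\,S_l(t\cdot z).
\end{align*}
Since $t^T\Sigma_\delta t/2=|t|^2/2+\delta t_1t_2$, we have the identity
\begin{equation}\label{eq:id}
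\sum_{l,k}\widehat H_{lk}(t)\exp\{iu_{lk}\,t\cdot z-(1-u_{lk}^2)\,t^T\Sigma_\delta t/2\}=e^{-|t|^2/2}\{d(t)-\widehat\zeta_z(t)\}.
\end{equation}

We have $u_{lk}\ge1/2$ and $\delta\le1/1024$. By \eqref{eq:d}, on the support of $\chi_l$,
\[
|\partial^\iota\widehat H_{lk}(t)|\le C\delta|\omega_{lk}|K^Ce^{(\delta-1/8)|t|^2}\le C\delta|\omega_{lk}|K^Ce^{-7K}.
\]
By \eqref{eq:inv}, $\sum_k\sup_x|H_{lk}(x)|/w_0(x)\le C\delta e^{-2K}$. For $|z|\le z_0$, the bounds \eqref{eq:inv}--\eqref{eq:S} show that the $l$th term of $\zeta_z$ is at most $C\delta e^{-2K}w_0$ in absolute value. Summing over the levels gives
\begin{equation}\label{eq:small}
\sum_{l,k}\sup_x\frac{|H_{lk}(x)|}{w_0(x)}+\sup_x\frac{|\zeta_z(x)|}{w_0(x)}\le C\delta e^{-\tau^2/1024}.
\end{equation}

\emph{Step 4: positivity.} Let $w=w_0*N_n(0,\Sigma_0)$, and let $p_{lk}$ be probabilities proportional to $\sup_x|H_{lk}(x)|/w_0(x)$. Define the mixture density
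\[
w_z=\sum_{l,k}p_{lk}\;w_0*N_n\big(u_{lk}z,(1-u_{lk}^2)\Sigma_\delta\big).
\]
A bounded shift changes $w_0$ by a bounded factor. Hence $w\ge w_0/C$, and $w_z\ge w_0/C$ for $|z|\le z_0$. Put $\eta=C_1\delta e^{-\tau^2/1024}$ with $C_1$ large enough. Then \eqref{eq:small} gives $|H_{lk}|\le\eta p_{lk}w$ and $|\zeta_z|\le\eta w_z$.

Define the law of $(u,\mu)$ as follows. With probability $1/(1+\eta)$, take $u=0$ and $\mu\sim A_+$. On the event $u=u_{lk}$, let $\mu$ have the nonnegative subdensity $(\eta p_{lk}w+H_{lk})/(1+\eta)$. The total mass is one. By \eqref{eq:id}, the characteristic function of $\mu+uz+\sqrt{1-u^2}\,\xi$ is
\[
\frac{e^{-|t|^2/2}}{1+\eta}\big\{\widehat A_+e^{-\delta t_1t_2}+\eta\widehat w_z+d-\widehat\zeta_z\big\}
=\frac{e^{-|t|^2/2}}{1+\eta}\big\{\widehat A_-+\eta\widehat w_z-\widehat\zeta_z\big\}.
\]
This is the characteristic function of $G_z*N_n(0,\Sigma_0)$, where $G_z=(A_-+\eta w_z-\zeta_z)/(1+\eta)$ is a probability law.

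Finally, $\pr(u\neq0)\le\eta\le C_1c\,\epsilon/(e+\epsilon/\pi)\le C_1c\,\pi$. Both $\pr(\mu\ne0)$ and $1-G_z(\{0\})$ are at most $C\delta\tau^2+\eta\le Cc\,\epsilon$. Taking $c$ small enough completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\gamma=(1-2\alpha)/8$. For (a) it suffices to prove the bound for each of the two terms separately.

\emph{The term $\nu$.} Let $q=\min(m,\lceil2/\nu^2\rceil)$, so that $q\le3/\nu^2$. Take all means to be zero. Split the features into $q$ independent blocks of size at most $\lceil m/q\rceil$, with identical $X_j$ inside each block. For every $\Sigma$, this matrix normal law lies in $\G(0,\nu)$.

Take $\delta=\gamma\nu$. The Kullback--Leibler divergence of the law with $\Sigma_\delta$ from the law with $\Sigma_0$ is $-(q/2)\log(1-\delta^2)\le3\gamma^2$. By Pinsker's inequality, their total variation distance is at most $2\gamma$. Under $\Sigma_0$, the interval therefore contains both $0$ and $\delta$ with probability at least $1-2\alpha-2\gamma\ge1/2-\alpha$.

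\emph{The term in $\epsilon$.} Assume that $\epsilon>0$. Apply Proposition \ref{prop:mimic} with $z_0=\sqrt{n/\gamma}$, and with $(\gamma\epsilon,\gamma\nb)$ in place of $(\epsilon,\pi)$. This gives $\delta=c\gamma\epsilon/\log(e+\epsilon/\nb)$. Generate the data by \eqref{eq:factor}. Markov's inequality gives $\pr(|Z|>z_0)\le\gamma$.

Given all $(u_j,\mu_j)$, the law $P$ of the data is matrix normal with $\Sigma=\Sigma_\delta$, and
\[
\nu(P)^2=\frac1m+\frac1{m^2}\sum_{j\ne l}u_j^2u_l^2 .
\]
The last term has mean at most $\gamma^2\nb^2$, and $1/m\le\nb^2/2$. By Markov's inequality, $P\in\G(\epsilon,\nb)$ except with probability at most $\gamma+2\gamma^2\le2\gamma$. The coverage assumption now gives
\begin{equation}\label{eq:delta}
\pr(\delta\in I,\ |Z|\le z_0)\ge1-\alpha-3\gamma .
\end{equation}
Hence some $z$ with $|z|\le z_0$ has $\pr(\delta\in I\mid Z=z)\ge1-\alpha-3\gamma$.

Given $Z=z$, the data have the law of independent standard normal noise added to means $\mu_j'$ drawn independently from $G_z$. With probability at least $1-\gamma$, at most $\epsilon m$ of these means are nonzero. For such means, $I$ contains $0$ with probability at least $1-\alpha$. So with probability at least $1-2\alpha-4\gamma=1/2-\alpha$, the means are that sparse and $I$ contains both $0$ and $\delta$. Some fixed sparse choice of the means attains this probability. The resulting law lies in $\G(\epsilon,m^{-1/2})$, which proves (a).

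For (b), note that the laws $G_z$ do not depend on $m$, and that \eqref{eq:delta} holds for all large $m$. Honesty gives $\pr(0\notin I_m\mid Z=z)\le\alpha$ for $|z|\le z_0$. Thus
\[
\pr(|I_m|\ge\delta,\ |Z|\le z_0)\ge1-2\alpha-3\gamma .
\]
By the reverse Fatou lemma, some $z$ with $|z|\le z_0$ satisfies $\limsup_m\pr(|I_m|\ge\delta\mid Z=z)\ge1/2-\alpha$. Take $G=G_z$. \hfill$\square$

\section{Proof of Theorem \ref{thm:pc}}\label{app:B}

(a) Let $\pi$ be the fraction of features with $\max_i|\mu_{ij}|>h$. By \eqref{eq:b}, $\pi\le2h^{-2}\sum_iB_i$. Define the nonrandom, continuous, nonincreasing function
\[
\Gamma(t)=p_\Sigma(t-h)+2\pi(n-r+1)\Phi(-t),
\]
and put $\widetilde P_j=\Gamma(T_j)$. The function $T$ is $1$-Lipschitz in the maximum norm. So $\pr(T_j\ge t)\le p_\Sigma(t-h)$ when $\max_i|\mu_{ij}|\le h$. For any other true PC null, a union bound over $n-r+1$ null coordinates gives $\pr(T_j\ge t)\le2(n-r+1)\Phi(-t)$. Summing over the set $\mathcal H_0$ of true PC nulls gives $\sum_{j\in\mathcal H_0}\pr(T_j\ge t)\le m\Gamma(t)$. Consequently,
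\begin{equation}\label{eq:avg}
\sum_{j\in\mathcal H_0}\pr(\widetilde P_j\le x)\le mx\qquad(0<x<1).
\end{equation}
On the event in Theorem \ref{thm:cover}, we have $\widehat P_j\ge\widetilde P_j$ for all $j$. Taking $x=\alpha'/m$ in \eqref{eq:avg} proves the FWER bound.

For the FDR we use the Benjamini--Yekutieli argument, which needs only \eqref{eq:avg} (Armstrong 2022). Put $a=\alpha'/(m\sum_{l\le m}1/l)$. If $R$ hypotheses are rejected, each of them has $\widehat P_j\le aR$. On the same event, the false discovery proportion is therefore at most
\[
\sum_{j\in\mathcal H_0}\Big\{\sum_{l<m}\frac{\mathbb I(\widetilde P_j\le la)}{l(l+1)}+\frac{\mathbb I(\widetilde P_j\le ma)}m\Big\}.
\]
By \eqref{eq:avg}, this has expectation at most $\alpha'$. The complementary event contributes at most $\alpha$.

(b) Constants may now depend on $\Sigma$. Proposition \ref{prop:cert} gives $U_i=O_P(m^{-\gamma})$, so $\widehat\pi=O_P(m^{-\gamma}\log^4m)$. By \eqref{eq:err}, all members of $\mathcal C$ lie within $O_P(m^{-\gamma})$ of $\Sigma$. The solutions of $g(1+\rho)=m^{-1}\sum_j\psi(W_j^+)$ are consistent for the entries $\Sigma_{ik}$, and $\Sigma$ is positive definite. Hence $\mathcal C$ is nonempty with probability tending to one.

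Let $1\le t\le2\sqrt{\log m}$ and $\Sigma'\in\mathcal C$. By homogeneity of $T$, we have $p_{\Sigma'}(t-h)=p_{\Sigma''}(t)$, where
\[
\Sigma''=\{t/(t-h)\}^2\Sigma'=\Sigma+O_P(\log^{-2}m)
\]
uniformly in $t$ and $\Sigma'$. For fixed $A$, the ratio of the $N(0,\Sigma'')$ and $N(0,\Sigma)$ densities is $1+o_P(1)$ uniformly on the ball of radius $A\sqrt{\log m}$. For $A$ large enough, the mass outside this ball is negligible compared with $p_\Sigma(t)\ge m^{-C}$. This proves the bound on $\widehat P_j$.

For $r=2$, the event $T(\xi)\ge t$ implies $|\xi_i|+|\xi_k|\ge2t$ for some $i<k$. So $p_\Sigma(t)\le n^2e^{-t^2/(1+\rho_*)}$. Since $\widehat P_j$ is a nonincreasing function of $T_j$, we may assume $\kappa\le4$ and evaluate the bound at $t^2=\kappa\log m$. It is then
\[
O_P\big(m^{-\kappa/(1+\rho_*)}+m^{-\gamma-\kappa/2}\log^4m\big)=o_P(1/m).\qquad\square
\]

\end{document}
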